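# The Exact Mutual Information of Democratic Measurement Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic mutual information of generalized linear observation models whose measurement matrix is obtained by sampling rows and columns from an arbitrary kernel. Besides boundedness conditions, we only require the off-diagonal entries of the two Gramians to have small fourth moments. The mutual information is then the infimum of a log-determinant plus two scalar terms. This holds at every aspect ratio and noise level, for non-log-concave priors, and for one-bit outputs. We assume neither independent entries, nor rotation invariance, nor self-averaging cavity variances. If the leverage scores of the kernel are asymptotically constant, the limit depends only on the eigenvalue distribution of the Gramian. It then equals the limit for a Haar-type ensemble and is described by the equations of self-averaging expectation propagation. The main tool is an argument that turns concentration of a cavity variance into Gaussianity of the whole cavity field.

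## I. Introduction

Gaussian expectation propagation (EP) [1], [2] approximates a posterior distribution by treating every cavity field as Gaussian. Its expensive step is the computation of the cavity variances, which needs the inverse of a large matrix. Çakmak, Opper, Fleury and Winther [3] argued that under asymptotic freeness these variances reduce to two scalars, fixed by the eigenvalue distribution of the Gramian of the measurement matrix; see also [4]. The resulting *self-averaging EP* corresponds to Kabashima's replica theory for matrices with Haar singular vectors [5].

The Haar model is motivated in [3] by a symmetry called *democratic order*: the law of the matrix is invariant under row and column permutations. The authors expected Haar-type analysis to describe such systems in general. Some further condition is needed, since any matrix can be permuted at random. Two questions therefore arise. What is the exact description of the posterior of a democratic system? When does it reduce to the Haar-type description?

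Exact results exist for specific ensembles:

- The replica formula for the mutual information is proved for independent entries [6], [7], for certain products of matrices with iid factors [8], [9], and for rotation invariant linear models at high temperature [10].
- Universality theorems for dependent features [11]–[13] compare the model with a Gaussian or conditionally Gaussian one. They rest on a central limit theorem for projections of the rows, which has to be assumed or verified model by model.
- Universality is known for iterative algorithms on structured matrices [14], [15]. It does not determine the posterior when several fixed points compete.

In this paper we answer both questions for incoherent democratic ensembles that can be extended by further rows and columns. Theorem 1 gives the mutual information without comparison to any reference ensemble. Its order parameters are functions, so the cavity variances may differ between rows and between columns. Input-dependent order parameters of this kind appear in the replica analysis of Malzahn and Opper [16]. Theorem 2 gives a condition under which two scalars suffice and the Haar-type prediction is exact. The eigenvalue distribution need not be the Marchenko–Pastur law.

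The proof derives the Gaussianity of cavity fields from a second-order property. We first show that a cavity variance hardly depends on the data. In the presence of a weak Gaussian observation, tilting the posterior along the cavity direction is an absolutely continuous change of the data. The variance is therefore the same under every tilt, and so the field is Gaussian. The link between concentration of quadratic forms and *spectral* universality is classical; see [17]. The weak Gaussian observation and the adaptive choice of an interpolation path are ideas we take from [7], [18].

Section II introduces the model, and Section III the scalar channels and the self-averaging EP equations. Section IV states the general formula, and Section V its self-averaging form. Section VI gives examples and Section VII a summary. The proofs are in the Appendix.

*Notations.* Transposition and adjoints are written $(\cdot)^\dagger$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. The symbol $\xi$ denotes independent standard Gaussian noise of the appropriate dimension. We write $a\lesssim b$ if $a$ is at most a $K$-independent multiple of $b$. Limits are taken as $K\to\infty$ with $\alpha_K\triangleq N/K\to\alpha\in(0,\infty)$.

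## II. The System Model and Democratic Ensembles

### A. The observation model

The latent vector $x\in\mathbb R^K$ has iid entries with a fixed law $P$ of mean zero and variance one. The $N\times K$ matrix $H$ is independent of $x$. We observe $H$ and the conditionally independent outputs

$$y_a\sim f(\cdot\,|z_a),\quad z=Hx,\qquad \tilde y=\sqrt\sigma\,x+\xi. \tag{1}$$

The side observation $\tilde y$ is used to read off the estimation error, and $\sigma=0$ is allowed. The fixed likelihood $f$ is of one of two kinds:

- $y_a$ takes finitely many values, and each $f(y|\cdot)$ is continuous almost everywhere;
- $y_a$ is $z_a$ plus Gaussian noise of positive variance.

One-bit compressed sensing with a spike-and-slab prior is included. We study

$$I_K(\sigma)\triangleq \frac1K I(x;y,\tilde y\,|\,H). \tag{2}$$

### B. Extendable democratic order

Let $u_1,\dots,u_N$ be iid row labels and $w_1,\dots,w_K$ iid column labels, all independent, with values in standard Borel spaces. We consider

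$$H_{ai}=K^{-1/2}\phi(u_a,w_i),\qquad \mathbb E\phi^2=1,\quad \mathbb E\phi^4<\infty. \tag{3}$$

The label spaces, their laws and the kernel $\phi$ may depend on $K$ in any way.

This is essentially the general form of democratic order for extendable matrices. By the Aldous–Hoover theorem [19], an infinite array that is invariant under row and column permutations is a mixture of arrays $\phi(u_a,w_i,e_{ai})$ with iid $e_{ai}$. The variables $e_{ai}$ can be absorbed into (3), up to an arbitrarily small error in total variation. To do so, attach a long iid sequence to each row label and a random position in that sequence to each column label.

Let $\Phi$ be the integral operator $(\Phi g)(u)=\mathbb E_w[\phi(u,w)g(w)]$ between the $L^2$ spaces of the labels. Put

$$\phi_u=\phi(u,\cdot),\qquad \phi^w=\phi(\cdot,w),\qquad r_{\rm z}(u)=\mathbb E_w\phi^2,\qquad r_{\rm x}(w)=\mathbb E_u\phi^2 .$$

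## III. Scalar Channels and Self-Averaging EP

Let $X\sim P$. For $0\le q\le r$ let $\omega\sim\mathcal N(0,r-q)$, $Z=\omega+\sqrt q\,\xi$ and $Y\sim f(\cdot|Z)$. Define

$$i_{\rm x}(\beta)\triangleq I(X;\sqrt\beta X+\xi),\qquad i_{\rm z}(q;r)\triangleq I(Z;Y|\omega), \tag{4}$$

and set $i_{\rm z}(q;r)=i_{\rm z}(r;r)$ for $q>r$. Both functions are concave and nondecreasing in their first argument (for $i_{\rm z}$, see Lemma 1). Moreover $2i_{\rm x}'(\beta)={\rm mmse}(\beta)$, the minimum mean square error of the first channel. For any such function $j$ we define the convex function

$$j^*(\gamma)\triangleq\sup_{q\ge0}\{j(q)-\gamma q/2\},\qquad\gamma\ge0. \tag{5}$$

Let $F$ be the limiting eigenvalue distribution of $H^\dagger H$. Self-averaging EP uses cavity precisions $v_{\rm a}$, posterior variances $\chi_{\rm a}$, and $\lambda_{\rm a}=1/\chi_{\rm a}-v_{\rm a}$, for ${\rm a}\in\{{\rm x},{\rm z}\}$. When the tilted variances are averaged over the scalar channels, its variance equations read

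$$\chi_{\rm x}={\rm mmse}(\sigma+v_{\rm x}),\qquad \chi_{\rm z}=\mathbb E\,{\rm Var}(Z|Y,\omega)\ \text{ at } q=1/v_{\rm z},\ r=1, \tag{6a}$$

$$\chi_{\rm x}=\int\frac{dF(t)}{\lambda_{\rm x}+\lambda_{\rm z}t},\qquad \alpha\chi_{\rm z}=\int\frac{t\,dF(t)}{\lambda_{\rm x}+\lambda_{\rm z}t}. \tag{6b}$$

In [3], (6b) is expressed through R- and S-transforms, as $v_{\rm x}=\lambda_{\rm z}{\rm R}_{H^\dagger H}(-\lambda_{\rm z}\chi_{\rm x})$ and $v_{\rm z}=\lambda_{\rm x}{\rm S}_{HH^\dagger}(-\lambda_{\rm z}\chi_{\rm z})$.

## IV. The Asymptotic Result

**Assumption 1.** For a constant $L$ we have $N\|\Phi\|^2\le L$ and $\mathbb E\,r_{\rm x}^2\le L$. If $f$ has discontinuities, then also $\mathbb P(r_{\rm z}<1/L)\to0$. The ensemble is *incoherent*, meaning that

$$K\,\mathbb E[HH^\dagger]_{12}^4+K\,\mathbb E[H^\dagger H]_{12}^4\to0. \tag{7}$$

Condition (7) is of Lindeberg type. For iid Gaussian entries its left side is of order $1/K$.

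For bounded measurable functions $\gamma(u)\ge0$ and $\chi(w)\ge0$, acting as multiplication operators, define the normalized Fredholm log-determinant

$$\mathcal L_K(\gamma,\chi)\triangleq\frac1{2K}\ln\det\big({\rm I}+N\gamma^{1/2}\Phi\,\chi\,\Phi^\dagger\gamma^{1/2}\big) \tag{8}$$

and the cost function

$$\mathcal C_K(\gamma,\chi)\triangleq\mathcal L_K(\gamma,\chi)+\alpha_K\,\mathbb E\,i_{\rm z}^*\big(\gamma(u);r_{\rm z}(u)\big)+\mathbb E\Big[i_{\rm x}^*(\chi(w))+\frac\sigma2\chi(w)\Big]. \tag{9}$$

**Theorem 1.** *Under Assumption 1, for every $\sigma\ge0$,*

$$I_K(\sigma)-\inf_{\gamma,\chi}\mathcal C_K(\gamma,\chi)\to0 .$$

*Proof:* See Appendix D.

The functional $\mathcal L_K$ is nondecreasing in both arguments. For $\gamma$ and $\chi$ bounded away from zero, its differential is

$$\begin{aligned}d\mathcal L_K={}&\frac{\alpha_K}2\,\mathbb E\big[\langle\phi_u,(\chi^{-1}+N\Phi^\dagger\gamma\Phi)^{-1}\phi_u\rangle\,d\gamma(u)\big]\\&+\frac{\alpha_K}2\,\mathbb E\big[\langle\phi^w,(\gamma^{-1}+N\Phi\chi\Phi^\dagger)^{-1}\phi^w\rangle\,d\chi(w)\big].\end{aligned} \tag{10}$$

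The first inner product plays the role of the cavity variance of a row with label $u$. The second, multiplied by $\alpha_K$, plays the role of the cavity precision of a column with label $w$. Theorem 1 does not require the stationary point of $\mathcal C_K$ to be unique, so it also applies across first-order phase transitions.

## V. The Self-Averaging Case

For $p\ge0$ define the leverage scores

$$a_p(u)\triangleq\langle\phi_u,({\rm I}+pN\Phi^\dagger\Phi)^{-1}\phi_u\rangle,\qquad b_p(w)\triangleq\langle\phi^w,({\rm I}+pN\Phi\Phi^\dagger)^{-1}\phi^w\rangle. \tag{11}$$

With $\ell_K(p)\triangleq\mathcal L_K(p,1)$, both scores have mean $2\ell_K'(p)/\alpha_K$.

**Assumption 2.** For every $p\ge0$, $\ \mathbb E|a_p-\mathbb Ea_p|+\mathbb E|b_p-\mathbb Eb_p|\to0$.

This condition involves neither the prior nor the likelihood. It holds, for example, if the measure-preserving symmetries of $\phi$ act transitively on the row labels and on the column labels.

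**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that the mean empirical eigenvalue distribution of $H^\dagger H$ converges to $F$, which is the case whenever $\ell_K$ converges pointwise.*

*(a) There is a unique real-analytic function $\ell$ on $[0,\infty)$ with $\ell(0)=0$ such that, for all $\tau>0$,*

$$2p\,\ell'(p)=\kappa,\quad\text{where}\quad \kappa=\int\frac{\tau t\,dF(t)}{1+\tau t},\quad p=\tau(1-\kappa)\Big(1-\frac\kappa\alpha\Big). \tag{12}$$

*Moreover $I_K(\sigma)$ converges to the following infimum over two scalars:*

$$I(\sigma)\triangleq\inf_{\gamma,\chi\ge0}\Big\{\ell(\gamma\chi)+\alpha\,i_{\rm z}^*(\gamma;1)+i_{\rm x}^*(\chi)+\frac\sigma2\chi\Big\}. \tag{13}$$

*In particular, the limit depends on the ensemble only through $\alpha$ and $F$.*

*(b) There is an ensemble, invariant under orthogonal transformations from the left and right, with the same $F$ and the same limit $I(\sigma)$ for all $P$, $f$ and $\sigma$.*

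*(c) Every minimizer of (13) with $\gamma,\chi>0$ yields a solution of (6) with $\chi_{\rm x}=\chi$, and*

$$I(\sigma)=i_{\rm x}(\sigma+v_{\rm x})+\alpha\,i_{\rm z}(1/v_{\rm z};1)+\frac12\int\ln(\lambda_{\rm x}+\lambda_{\rm z}t)\,dF(t)+\frac12\ln\chi_{\rm x}+\frac\alpha2\ln(v_{\rm z}\chi_{\rm z}). \tag{14}$$

*(d) For all but countably many $\sigma>0$, the error $K^{-1}\mathbb E|x-\mathbb E[x|y,\tilde y,H]|^2$ converges to $2I'(\sigma)$. This limit equals $\chi$ at any minimizer of (13).*

*Proof:* See Appendix E.

## VI. Examples

Put $k_{\rm z}=\langle\phi_{u_1},\phi_{u_2}\rangle$ and $k_{\rm x}=\langle\phi^{w_1},\phi^{w_2}\rangle$. Given $u_1$ and $u_2$, the entry $[HH^\dagger]_{12}$ is an average of $K$ iid terms with mean $k_{\rm z}$. Hence $\mathbb E([HH^\dagger]_{12}-k_{\rm z})^4\lesssim K^{-2}\mathbb E\phi^8$, and similarly for the columns. So (7) follows from

$$\mathbb E\phi^8\lesssim1,\qquad K\,\mathbb Ek_{\rm z}^4+K\,\mathbb Ek_{\rm x}^4\to0. \tag{15}$$

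*1) Submatrices of fast transforms.* Let $\Psi$ be the orthogonal $M\times M$ cosine or Hadamard matrix, and let $\phi(u,w)=\sqrt M\,\Psi_{uw}$ with uniform labels. Then $\Phi^\dagger\Phi=\Phi\Phi^\dagger=M^{-1}{\rm I}$ and $\mathbb Ek_{\rm z}^4=\mathbb Ek_{\rm x}^4=1/M$. Both assumptions hold if $M/K\to\infty$, however slowly. Here $\ell(p)=\alpha p/2$, and (13) is the formula proved in [7] for independent entries.

*2) Random features at polynomial scale.* Let the labels be uniform on $\{\pm1\}^d$. For fixed $1\le k_0\le k_1$ and fixed coefficients with $\sum_k\mu_k^2=1$, take

$$\phi(u,w)=\sum_{k=k_0}^{k_1}\mu_k\binom dk^{-1/2}\sum_{|S|=k}\ \prod_{j\in S}u_jw_j,$$

which is a polynomial in $u^\dagger w$. Suppose that $N/\binom d{k_0}\to\theta\in(0,\infty)$. The singular values of $\Phi$ are $|\mu_k|\binom dk^{-1/2}$, with multiplicities $\binom dk$.

We have $\mathbb Ek_{\rm z}^2=\mathbb Ek_{\rm x}^2\lesssim1/K$. Moments of bounded-degree polynomials on the cube are equivalent, so (15) holds. Assumption 2 holds by symmetry. Theorem 2 therefore applies with

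$$\ell(p)=\frac\alpha{2\theta}\ln(1+\theta\mu_{k_0}^2p)+\frac\alpha2(1-\mu_{k_0}^2)\,p .$$

This solves the model for every degree $k_0$, every prior and every likelihood of Section II.

*3) Ensembles that do not self-average.* Multiply either kernel by bounded functions of $u$ and of $w$, keeping $\mathbb E\phi^2=1$. By (17) below, Assumption 1 is preserved, apart possibly from the lower bound on $r_{\rm z}$ needed for discontinuous $f$. Theorem 1 applies, but the spectrum no longer determines the answer.

For instance, take the Hadamard kernel with $N=K$, a uniform $\pm1$ prior, Gaussian noise and $\sigma=0$. Multiply the kernel by $\sqrt2$ times the indicator of half the column labels, or of half the row labels. The two ensembles have the same eigenvalue distribution. In the first, $I_K\le\frac12\ln2$. The second reduces to Example 1 with aspect ratio $1/2$, and its limit (13) tends to $\ln2$ as the noise vanishes.

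*4) Incoherence cannot be dropped.* In Example 1 with $M=K$, every hypothesis except (7) holds. The function $\ell(p)=\lim\ell_K(p)=\frac12\ln(1+\alpha p)$ would give, through (12), a fraction $\min(1,\alpha)$ of nonzero eigenvalues. Because labels repeat, the true fraction is at most $\min(1-e^{-1},1-e^{-\alpha})$.

## VII. Summary and Outlook

For extendable democratic ensembles, incoherence gives an exact log-determinant formula for the mutual information. Asymptotically constant leverage scores reduce it to the Haar-type formula, whose positive minimizers solve the self-averaging EP equations.

Our results do not cover a fixed fraction of the rows of a $K\times K$ cosine matrix, one of the ensembles simulated in [3], because that ensemble is not extendable. We also make no claim that an iterative algorithm reaches the global minimizer of (13).

## Appendix

### A. Preliminaries

We call the model *regular* if $P$ has finite support, $y_a$ takes finitely many values, and each $f(y|\cdot)$ is Lipschitz and bounded away from zero. We use four standard facts.

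*Gaussian observations.* Suppose the data on a bounded vector $s$ include $\Gamma^{1/2}s+\xi$. Let $\hat s$ and $C$ be the posterior mean and covariance, and put $\bar C(\Gamma)=\mathbb EC$. Then $\bar C$ is nonincreasing in $\Gamma$, and [20]

$$dI(s;\text{data})=\tfrac12{\rm tr}(\bar C\,d\Gamma),\qquad d\,{\rm tr}\,\bar C=-\mathbb E\,{\rm tr}(C\,d\Gamma\,C). \tag{16}$$

*Maximal inequality* [21]. Consider $J$ centered random variables. Suppose each is a $b$-Lipschitz function of a standard Gaussian vector, or a function of $n$ independent variables with differences bounded by $b/\sqrt n$. Then their largest modulus has mean $\lesssim b\sqrt{\ln 2J}$.

*Marton's inequality* [22]. A law with relative entropy $D$ with respect to a product law on $n$ coordinates can be coupled to it with mean Hamming distance at most $\sqrt{nD/2}$.

*Changing a column.* Suppose $x$ is seen only through linear maps in Gaussian noise. Changing their $i$th columns changes the mutual information by at most $\ln|{\rm supp}\,P|$. Indeed, the information is $I(x_i;\text{data})+I(x;\text{data}|x_i)$, and the second term does not involve those columns.

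We also *freeze* random parameters, as follows. Suppose we want to show that a bounded function of the parameters tends to zero in mean. It suffices to do so along deterministic subsequences of parameter values. We may require that, along them, countably many given quantities that vanish in probability tend to zero, and finitely many given tight quantities converge. If the claim failed, such a subsequence could be picked inside the bad event.

**Lemma 1.** *The function $i_{\rm z}(\cdot;r)$ is concave and nondecreasing. For $0<q<r$,*

$$2\,\partial_qi_{\rm z}=\frac{q-\mathbb E\,{\rm Var}(Z|Y,\omega)}{q^2}.$$

*For regular $f$, the function $i_{\rm z}$ is continuous in $(q,r)$ and $B$-Lipschitz in $q$, with $B$ independent of $r$.*

*Proof.* The Gaussian case is explicit. In the finite case, let $\omega$ and $Z$ be the values of a Brownian motion at times $r-q$ and $r$. The probabilities $p_y=\mathbb P(Y=y|\omega)$ and their derivatives $p_y'$ in $\omega$ are martingales in the time $r-q$. Itô's formula gives

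$$2\,\partial_qi_{\rm z}=\mathbb E\sum_y (p_y')^2/p_y .$$

The map $(a,b)\mapsto a^2/b$ is convex, so this expression is nonincreasing in $q$. It is bounded for regular $f$. The stated identity follows from $p_y'/p_y=\mathbb E[Z-\omega|Y=y,\omega]/q$. Continuity follows from martingale convergence and dominated convergence. ∎

For a vector $h=h(u)$ with finite fourth moment and an independent copy $h'$, put

$$\eta(h)\triangleq K\,\mathbb E(h^\dagger h')^4=K\,\|\mathbb Eh^{\otimes4}\|_F^2 .$$

The tensor form shows that, for any linear map $A$,

$$\eta(Ah)\le\|A\|^8\eta(h),\qquad\text{and}\qquad \mathbb E\sum_ih_i^4\le\sqrt{\eta(h)}\ \text{ if } h\in\mathbb R^K. \tag{17}$$

**Lemma 2.** *For $0\le\gamma(u)\le1$ let $A_\gamma=K\,\mathbb E[\gamma hh^\dagger]$. For each $\delta>0$, this family contains a $2\delta\sqrt K$-net in Frobenius norm with at most $\exp(2K\eta(h)/\delta^4)$ elements.*

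*Proof.* Let $\mathsf S$ be the positive operator with kernel $(h^\dagger h')^2$. Then $\|A_\gamma\|_F^2=K^2\langle\gamma,\mathsf S\gamma\rangle$. Hence the singular values $\varsigma_j$ of the map $\gamma\mapsto A_\gamma/\sqrt K$ satisfy $\sum_j\varsigma_j^4=K\eta(h)$.

The directions with $\varsigma_j\le\delta$ contribute at most $\delta$ to any distance in the normalized family. In the other directions the family lies in an ellipsoid with semi-axes $\varsigma_j>\delta$. By comparing volumes, a maximal $\delta$-separated subset has at most $\prod(3\varsigma_j/\delta)$ points. Finally, $\ln 3t\le2t^4$ for $t\ge1$. ∎

### B. Gaussianity of the Cavity Fields

One auxiliary model will serve for both rows and columns. Throughout this section $P$ and $f$ are regular, and $L$ is a large constant. Let $x\sim P^{\otimes n}$ with $n\le K$, and let $s=Tx\in\mathbb R^d$, where $d$ is arbitrary. The matrix $T$ is independent of $x$ and satisfies

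$$\mathbb E\,{\rm tr}(T^\dagger T)^2\le LK,\qquad \mathbb E\max_{|e_i|\le1}|Te|^2\le LK. \tag{18}$$

In particular $\mathbb E|s|^2\le LK$. The data $\mathcal D$ consist of

- $T$ and $\tilde y=\sqrt\sigma x+\xi$;
- $\Gamma^{1/2}s+\xi$, with deterministic $0\preceq\Gamma\preceq L{\rm I}$;
- $m\le LK$ pairs $(h_a,y_a)$, where the $h_a$ are iid and independent of $x$ and the noise, $K\,\mathbb Eh_ah_a^\dagger\preceq L{\rm I}$, and $y_a\sim f(\cdot|h_a^\dagger s)$.

We require that either $T$ is deterministic, or $m=0$ and $T$ has independent columns.

**Lemma 3.** *Let $0\preceq A_k\preceq L{\rm I}$, $k=1,\dots,J$, be deterministic, with $\rho\triangleq K^{-1}\ln(2J+2)\le1$. Let $D_k$ be the mutual information between $s$ and $A_k^{1/2}s+\xi$, conditional on the realized data. Then*

$$\mathbb E\max_k|D_k-\mathbb ED_k|\lesssim K\rho^{1/8}.$$

*Proof.* Put $A_0=0$. Let $\imath_k$ be the log-ratio of the posterior to the prior probability of the true $x$, given $\mathcal D$ and the $k$th additional observation. Then $D_k=\mathbb E[\imath_k-\imath_0|\mathcal D]$, so it suffices to bound $\mathbb E\max_k|\imath_k-\mathbb E\imath_k|$.

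Stack $\sqrt\sigma\,{\rm I}$, $\Gamma^{1/2}T$ and $A_k^{1/2}T$ into a matrix $W_k$. Then

$$e^{-\imath_k}=\sum_{x'}P^{\otimes n}(x')\,e^{\xi^\dagger W_k(x'-x)-|W_k(x'-x)|^2/2}\prod_a\frac{f(y_a|h_a^\dagger Tx')}{f(y_a|h_a^\dagger Tx)}.$$

Here $|W_k(x'-x)|\lesssim b\triangleq\sqrt K+\max_{|e_i|\le1}|Te|$. We average out the four sources of randomness in turn.

*The pairs.* Given $(x,T,\xi)$ they are independent, and each changes $\imath_k$ by a bounded amount. Averaging over them costs $\lesssim K\rho^{1/2}$.

*The noise.* The resulting function has Lipschitz constant $\lesssim b$ in $\xi$. By (18), averaging over $\xi$ costs $\lesssim K\rho^{1/2}$.

*The signal.* Fix $T$ and put $F_k(x)=\mathbb E[\imath_k|x,T]$. To compare $x$ with another value $\tilde x$, use the same $\xi$ and $h_a$, and couple the outputs optimally. The term $\xi^\dagger W_kx$ factors out and has mean zero. The mean number of changed outputs, and the mean change of $\sum_a\ln f(y_a|h_a^\dagger Tx)$, are both

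$$\lesssim\sum_a\mathbb E|h_a^\dagger T(x-\tilde x)|\lesssim\sqrt K\,|T(x-\tilde x)| .$$

Together with the change of the quadratic term, this gives

$$|F_k(x)-F_k(\tilde x)|\lesssim b\,\big(|x-\tilde x|+|T(x-\tilde x)|\big). \tag{19}$$

Let $S$ be the index and sign that attain $\max_k|F_k(x)-\mathbb E[F_k|T]|$. Its entropy is at most $K\rho$. Apply Marton's inequality to the law of $x$ given $S$. This yields $\tilde x\sim P^{\otimes n}$, independent of $S$, at mean Hamming distance at most $K\rho^{1/2}$ from $x$. By that independence, the mean of the maximum is bounded by the mean of the right side of (19).

The matrix $V=\mathbb E(x-\tilde x)(x-\tilde x)^\dagger$ satisfies $V\preceq4{\rm I}$ and ${\rm tr}\,V\lesssim K\rho^{1/2}$. Therefore

$$\mathbb E|T(x-\tilde x)|^2\le\|T^\dagger T\|_F\|V\|_F\lesssim\|T^\dagger T\|_F\sqrt K\,\rho^{1/4}.$$

By (18) and Cauchy–Schwarz, the cost averaged over $T$ is $\lesssim K\rho^{1/8}$.

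*The matrix.* If $T$ is random, $\mathbb E[\imath_k|T]$ is a mutual information with bounded differences in the columns. This last average costs $\lesssim K\rho^{1/2}$. ∎

**Lemma 4.** *Let $\Gamma_t$, $t\in[0,1]$, be a $C^1$ path with $\Gamma_0\succeq0$, $\Gamma_1\preceq L{\rm I}$ and $\dot\Gamma_t\succeq{\rm I}/L$. Draw $t$ uniformly, and let $\mathcal D$ be the data with $\Gamma=\Gamma_t$. Let $h=h(t,u)$ for an independent label $u$, and suppose that*

$$\mathbb E|h|^2\le L,\qquad K\,\mathbb E_uhh^\dagger\preceq L{\rm I},\qquad \sup_t\eta(h(t,\cdot))\to0 .$$

*Define $\Lambda(\theta)=\ln\mathbb E[e^{\theta h^\dagger(s-\hat s)}|\mathcal D,t,u]$. Then, for every real $\theta$,*

$$\Lambda(\theta)-\tfrac12\theta^2\,h^\dagger\bar C(\Gamma_t)h\to0\quad\text{in probability.}$$

*Proof.* Replacing $h$ by $h\,1\{|h|\le R\}$ preserves the hypotheses, so we may assume $|h|\lesssim1$. Fix $\epsilon,\delta\in(0,1)$, and write $\bar C=\bar C(\Gamma_t)$ and $\bar C^+=\bar C(\Gamma_t+\epsilon L{\rm I})$. We have

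$$\int_0^1\mathbb E\|C\|_F^2\,dt\lesssim K,\qquad \int_0^1{\rm tr}(\bar C-\bar C^+)\,dt\lesssim\epsilon K. \tag{20}$$

The first bound follows by integrating (16). The second follows from monotonicity, since $\Gamma_t+\epsilon L{\rm I}\preceq\Gamma_{t+\epsilon L^2}$ for $t\le1-\epsilon L^2$.

*The variance does not depend on the data.* Fix $t$, and let $A_1,\dots,A_J$ be the net of Lemma 2. Take $\gamma$ to be the indicator of $h^\dagger(\bar C-C)h>0$. This gives

$$K\,\mathbb E_u\big(h^\dagger(\bar C-C)h\big)_+\le\max_k{\rm tr}\,A_k(\bar C-C)+2\delta\sqrt K\,\|\bar C-C\|_F .$$

Define $D_k$ as in Lemma 3 for the matrices $\epsilon A_k$. The Gaussian entropy bound gives $D_k\le\frac\epsilon2{\rm tr}\,A_kC$, and (16) gives $\mathbb ED_k\ge\frac\epsilon2{\rm tr}\,A_k\bar C^+$. Hence

$${\rm tr}\,A_k(\bar C-C)\le L\,{\rm tr}(\bar C-\bar C^+)+\frac2\epsilon(\mathbb ED_k-D_k).$$

We have $\ln J=o(K)$ uniformly in $t$. Moreover, $h^\dagger(\bar C-C)h$ has mean zero, so its mean modulus is twice the mean of its positive part. By Lemma 3 and (20), this mean modulus is $\lesssim\epsilon+\delta+o(1)/\epsilon$. Since $\epsilon$ and $\delta$ are arbitrary,

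$$\mathbb E|h^\dagger(C-\bar C)h|\to0. \tag{21}$$

Schur's test gives $\|\mathsf S\|\lesssim1/K$, and so $\mathbb E_u(h^\dagger Ch)^2\lesssim\|C\|_F^2/K$. By (20), the variable in (21) is bounded in $L^2$. It therefore also tends to zero in $L^{3/2}$.

*The variance survives tilting.* Restrict to $t\ge t_0>0$, so that $\Gamma_t\succeq(t_0/L){\rm I}$. Write the Gaussian observation as $g=\Gamma_ts+\Gamma_t^{1/2}\xi$. The posterior depends on $g$ through the factor $e^{g^\dagger s}$. Thus $\Lambda''(\theta)$ equals $h^\dagger Ch$ evaluated on the data with $g$ replaced by $g+\theta h$.

The law of the shifted data has a density with respect to the original law. By Jensen's inequality, its third moment is at most $\exp(3\theta^2h^\dagger\Gamma_t^{-1}h)$. Hölder's inequality now gives

$$\mathbb E\big[\,|\Lambda''(\theta)-h^\dagger\bar Ch|\,;\ t\ge t_0\big]\to0,$$

uniformly for bounded $\theta$. Integrate twice, using $\Lambda(0)=\Lambda'(0)=0$, and let $t_0\to0$. ∎

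### C. An Interpolation Lemma

Let $M=M_K$ be of order $K$. For each label $u$, let $j=j_u$ be a concave, nondecreasing, $B$-Lipschitz function on $[0,\infty)$, bounded uniformly and measurable in $u$. Let $\mathcal G$ be the set of measurable functions of the label with values in $[0,2B]$.

For $0\le n\le M$, $g\in\mathcal G$ and $t\in[0,1]$, suppose we are given numbers $G_n(g,t)$ and nonnegative functions $q_n(g,t)$ of the label. Put $\Delta_n=G_{n+1}-G_n$.

**Lemma 5.** *Assume the following, with a constant $L$.*

*(i) The function $q_n$ is nonincreasing in $g$ and in $t$. Moreover $\mathbb Eq_n\le L$ and $|G_n(g,t)-G_n(g,0)|\le LKt$.*

*(ii) If $g$, $\gamma$ and $g+\gamma/M$ lie in $\mathcal G$, and $t\le1/2$, then*

$$\tfrac12\mathbb E[\gamma\,q_n(g,t+L/K)]\le G_n(g+\gamma/M,t)-G_n(g,t)\le\tfrac12\mathbb E[\gamma\,q_n(g,t)].$$

*(iii) The increment $\Delta_n$ is nonincreasing in $t$, and*

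$$\sup_{n,g}\int_0^1\big|\Delta_n(g,t)-\mathbb Ej(q_n(g,t))\big|\,dt\to0 .$$

*Then*

$$G_M(0,0)=\inf_{\gamma\in\mathcal G}\{G_0(\gamma,0)+M\,\mathbb Ej^*(\gamma)\}+o(K).$$

*Proof.* Fix an integer $k\ge2$, put $\delta=k^{-2}$, and let $t\in\{\delta,2\delta,\dots,k\delta\}$. Averaging (iii) over $[t,t+\delta]$ and over $[t-\delta,t]$ gives, uniformly in $n$ and $g$,

$$\mathbb Ej(q_n(g,t+\delta))-o(1)\le\Delta_n(g,t)\le\mathbb Ej(q_n(g,t-\delta))+o(1). \tag{22}$$

*Upper bound.* Fix $\gamma$ and put $g_n=(1-n/M)\gamma$. By (22), (ii) and $j(q)\le j^*(\gamma)+\gamma q/2$,

$$G_{n+1}(g_{n+1},t)-G_n(g_n,t)\le\mathbb Ej^*(\gamma)+B\,\mathbb E\big[q_n(g_{n+1},t-\delta)-q_n(g_{n+1},t+\delta)\big]+o(1).$$

Sum over $n$ and average over the $k$ values of $t$. The error terms telescope in $t$ and total $O(K/k)$. By (i), replacing $t$ by zero at the endpoints also costs $O(K/k)$.

*Lower bound.* For each $t$, start from $g_M^t=0$. Using right derivatives of $j$, define backwards

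$$\gamma_n^t=2j'\big(q_n(g_{n+1}^t,t)\big),\qquad g_n^t=g_{n+1}^t+\gamma_n^t/M .$$

Both $j'$ and $q_n$ are nonincreasing. By induction, $g_n^t$ is therefore nondecreasing in $t$. Hence $m_n(t)\triangleq\mathbb Eq_n(g_{n+1}^t,t)$ satisfies

$$m_n(t+\delta)\le\mathbb Eq_n(g_{n+1}^t,t+\delta)\le m_n(t).$$

The choice of $\gamma_n^t$ makes the supremum in (5) attained at $q_n(g_{n+1}^t,t)$. So (22) and (ii) give

$$G_{n+1}(g_{n+1}^t,t)-G_n(g_n^t,t)\ge\mathbb Ej^*(\gamma_n^t)-B\,[m_n(t)-m_n(t+\delta)]-o(1).$$

Sum over $n$. By convexity, $\sum_nj^*(\gamma_n^t)\ge Mj^*(g_0^t)$, and $g_0^t\in\mathcal G$. Averaging over $t$ again leaves an error $O(K/k)+o(K)$. Let $K\to\infty$ and then $k\to\infty$. ∎

### D. Proof of Theorem 1

In Steps 1–4 the model is regular, $B$ is the constant of Lemma 1, and $\mathcal G=\{0\le\gamma(u)\le2B\}$. The constants in Lemmas 3–5 are taken as large as needed.

**Step 1: Consequences of Assumption 1.** Given the column labels, put

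$$h(u)=K^{-1/2}(\phi(u,w_i))_{i\le K},\qquad Q_\gamma=N\,\mathbb E_u[\gamma hh^\dagger],\qquad Q=Q_1 .$$

Then $Q$ is the Gramian of the iid vectors $c_i=\sqrt{\alpha_K}\,\phi^{w_i}$. They satisfy $K\,\mathbb Ecc^\dagger=N\Phi\Phi^\dagger\preceq L{\rm I}$ and $\mathbb E|c|^4\lesssim1$. Hence $\mathbb E\,{\rm tr}\,Q^2\lesssim K$. Also

$$\max_{|e_i|\le1}(e^\dagger Qe)^{1/2}=\sup_{|\psi|\le1}\sum_i|\langle\psi,c_i\rangle|.$$

For each $\psi$, the sum has mean at most $\sqrt{LK}$. By symmetrization and the contraction principle [23, Thm. 4.12], the supremum of the centered sums has $L^2$ norm at most $4(\sum_i\mathbb E|c_i|^2)^{1/2}$. Thus

$$\mathbb E\,{\rm tr}\,Q^2\lesssim K,\qquad\mathbb E\max_{|e_i|\le1}e^\dagger Qe\lesssim K. \tag{23}$$

Since $Q_{12}=\mathbb E\big[[H^\dagger H]_{12}\,|\,w_1,w_2\big]$, condition (7) gives $\eta(c)\to0$. It also gives $\mathbb E\,\eta(h)\to0$, where $\eta(h)$ is computed conditionally on the column labels. By (17),

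$$\mathbb E\big(|h|^2-r_{\rm z}(u)\big)^2\le K^{-1}\mathbb E\phi^4=\mathbb E\sum_ih_i^4\to0. \tag{24}$$

**Step 2: Removing the rows.** Freeze the column labels. We may then assume that (23) and (24) hold conditionally on them, and that $\eta(h)\to0$. Use the auxiliary model with

$$T=({\rm I}+Q)^{1/2},\qquad h_a=T^{-1}h(u_a),\qquad \Gamma=t{\rm I}+T^{-1}Q_gT^{-1}.$$

Let $G_n(g,t)$ be the information on $x$ when $n$ rows are observed. Take

$$M=N,\qquad j_u=i_{\rm z}(\cdot\,;r_{\rm z}(u)),\qquad q_n=h^\dagger T^{-1}\bar C\,T^{-1}h\le|h|^2 .$$

Replacing $g$ by $g+\gamma/N$ increases $\Gamma$ by at most $(2B/N){\rm I}$. So (i) and (ii) of Lemma 5 follow from (16).

Let $\mathsf H$ denote Shannon entropy, and let $z=h^\dagger x$ for a new row. Then

$$\Delta_n=\mathbb E\,\mathsf H\big(\mathbb E[f(\cdot|z)\,|\,\mathcal D,u]\big)-\mathbb E\,\mathsf H\big(f(\cdot|z)\big), \tag{25}$$

which is nonincreasing in $t$. To prove the rest of (iii), take any sequence of pairs $(n,g)$. By (17), Lemma 4 applies to the test vector $T^{-1}h$. Freeze $(t,u)$ so that its conclusion holds for all rational $\theta$, and so that

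$$q_n\to q,\qquad |h|^2\to r,\qquad r_{\rm z}(u)\to r,\qquad \sum_ih_i^4\to0 .$$

Put $\omega=\mathbb E[z|\mathcal D]$. Convergence of moment generating functions shows that the conditional law of $z-\omega$ tends to $\mathcal N(0,q)$ in probability. The central limit theorem shows that the law of $z$ tends to $\mathcal N(0,r)$. Since

$$\mathbb Ee^{{\rm i}\theta z}=e^{-\theta^2q/2}\,\mathbb Ee^{{\rm i}\theta\omega}+o(1),$$

the law of $\omega$ tends to $\mathcal N(0,r-q)$. Hence (25), evaluated at the frozen $(t,u)$, tends to $i_{\rm z}(q;r)$. This proves (iii).

Write $\mathcal I(A)=I(x;A^{1/2}x+\xi,\tilde y)$. Lemma 5, followed by averaging over the column labels, gives

$$KI_K(\sigma)=\mathbb E\inf_{\gamma\in\mathcal G}\big\{\mathcal I(Q_\gamma)+N\,\mathbb E_u\,i_{\rm z}^*(\gamma;r_{\rm z})\big\}+o(K). \tag{26}$$

**Step 3: Exchanging expectation and infimum.** We claim that

$$\mathbb E\sup_{\gamma\in\mathcal G}\big|\mathcal I(Q_\gamma)-\mathbb E\,\mathcal I(Q_\gamma)\big|=o(K). \tag{27}$$

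We use symmetrization with an independent second sample $w_1',\dots,w_K'$. For $e\in\{\pm1\}^K$, build $Q_\gamma^e$ using $w_i$ if $e_i=1$, and $w_i'$ otherwise. For uniform $e$, the left side of (27) is at most

$$\mathbb E\sup_\gamma\big|\mathcal I(Q_\gamma^e)-\mathcal I(Q_\gamma^{-e})\big| .$$

Condition on all $2K$ labels, and apply Lemma 2 to the pooled row $\check h(u)\in\mathbb R^{2K}$. We have $\mathbb E\,\eta(\check h)\le16\,\mathbb E\,\eta(h)\to0$. Each $Q_\gamma^e$ is a principal submatrix of $N\,\mathbb E_u[\gamma\check h\check h^\dagger]$, so one net serves for all $e$.

The mean posterior covariance of $x$ is at most ${\rm I}$. By (16), $\mathcal I$ is therefore $\frac12\sqrt K$-Lipschitz in Frobenius norm, and passing to the net costs $\lesssim\delta K$. For each element of the net, the difference above has mean zero over $e$ and bounded differences. The maximal inequality gives a total bound

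$$\lesssim\delta K+K\big(K^{-1}+\delta^{-4}\,\mathbb E\,\eta(\check h)\big)^{1/2}.$$

Letting $K\to\infty$ and then $\delta\to0$ proves (27).

**Step 4: Removing the columns.** Take any deterministic sequence $\gamma\in\mathcal G$, and redefine $c(w)=\sqrt{\alpha_K\gamma}\,\phi^w$. The Gramian of the $c_i$ is now $Q_\gamma$. The bounds of Step 1 persist, by (17), and

$$K\mathcal L_K(\gamma,\chi)=\tfrac12\ln\det\big({\rm I}+K\,\mathbb E[\chi cc^\dagger]\big).$$

Replace $c$ by $\Pi c$, where $\Pi$ is a finite-rank orthogonal projection. This preserves the bounds. For $\chi\le1$, it changes the last expression, and also $\mathbb E\,\mathcal I(Q_\gamma)$, by at most $K\,\mathbb E|c-\Pi c|^2$. We may therefore assume $c\in\mathbb R^d$.

For $0\le g(w)\le1$ put

$$\Sigma=(1+t){\rm I}+K\,\mathbb E[g\,cc^\dagger],\qquad T=(c_1,\dots,c_n),\qquad Y=s+\Sigma^{1/2}\xi,$$

where $s=\sum_{i\le n}c_ix_i$. This is the auxiliary model with $m=0$ and $\Gamma=\Sigma^{-1}$. Define

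$$G_n(g,t)=I(x_{\le n};Y,\tilde y_{\le n}\,|\,T)+\tfrac12\ln\det\frac\Sigma{1+t},$$

$$\mathcal J=\Gamma-\Gamma\bar C\Gamma,\qquad q_n=c^\dagger\mathcal Jc .$$

We apply Lemma 5 with $M=K$ and $j(\beta)=i_{\rm x}(\sigma+\beta)$, which is $\frac12$-Lipschitz.

The matrix $\mathcal J$ is the mean Fisher information of $Y$ given $(T,\tilde y_{\le n})$. Adding independent noise replaces the score by a conditional expectation, so $\mathcal J$ is nonincreasing in $\Sigma$. Also $0\preceq\mathcal J\preceq{\rm I}$. By (16), at fixed $t$ we have $dG_n=\frac12{\rm tr}(\mathcal J\,d\Sigma)$. Furthermore,

$$-2\,\partial_tG_n={\rm tr}\big[(1+t)^{-1}{\rm I}-\Gamma\big]+{\rm tr}\,\Gamma\bar C\Gamma ,$$

which is nonnegative and $\lesssim K$. These facts give (i) and (ii).

By the chain rule, $\Delta_n$ is the information on $x_{n+1}$ contained in $Y+c_{n+1}x_{n+1}$ and $\tilde y_{\le n+1}$, given the columns. It is nonincreasing in $t$ by data processing.

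Fix the new column $c$ and put $h=\Gamma c$. The likelihood ratio for shifting $Y$ by $\theta c$ is

$$R_\theta=\mathbb E\big[e^{\theta h^\dagger(Y-s)-\theta^2c^\dagger\Gamma c/2}\,\big|\,\mathcal D\big]=\exp\big(\theta\zeta-\tfrac12\theta^2c^\dagger\Gamma c+\Lambda(-\theta)\big),$$

where $\zeta=h^\dagger(Y-\hat s)$. Lemma 4 applies with time reversed, since $-\partial_t\Gamma=\Sigma^{-2}$ is bounded below.

Take any sequence of pairs $(n,g)$. Freeze $(t,w)$ so that $|c|$ is bounded, $q_n\to\beta$, and the conclusion of Lemma 4 holds at $-\theta$ for all $\theta\in\mathbb Q\cup{\rm supp}\,P$. For these $\theta$,

$$\ln R_\theta-\theta\zeta+\tfrac12\theta^2\beta\to0\quad\text{in probability.}$$

The variable $h^\dagger(Y-s)$ is Gaussian with bounded variance. By Jensen's inequality, all positive moments of $R_\theta$ and of $e^{\theta\zeta}$ are bounded. Since $\mathbb ER_\theta=1$, we get $\mathbb Ee^{\theta\zeta}\to e^{\theta^2\beta/2}$. So the law of $\zeta$ tends to $\mathcal N(0,\beta)$.

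Thus $(R_\theta)_{\theta\in{\rm supp}P}$ converges in law, with all moments, to the likelihood ratios of the channel $\sqrt\beta X+\xi$. Let $\pi$ be the posterior of $x_{n+1}$ given $\tilde y_{n+1}$, which is independent of the $R_\theta$. At the frozen $(t,w)$, the increment is

$$i_{\rm x}(\sigma)+\mathbb E\sum_\theta\pi_\theta R_\theta\ln\frac{R_\theta}{\sum_{\theta'}\pi_{\theta'}R_{\theta'}}\ \longrightarrow\ i_{\rm x}(\sigma+\beta).$$

This proves (iii). The sequence $\gamma$ was arbitrary, so uniformly over $\mathcal G$,

$$K^{-1}\mathbb E\,\mathcal I(Q_\gamma)=\inf_{0\le\chi\le1}\big\{\mathcal L_K(\gamma,\chi)+\mathbb Ej^*(\chi)\big\}+o(1). \tag{28}$$

The functions $j^*(\chi)$ and $i_{\rm x}^*(\chi)+\sigma\chi/2$ agree for $\chi\le{\rm mmse}(\sigma)$, and both are minimal at $\chi={\rm mmse}(\sigma)\le1$. Similarly, $i_{\rm z}^*$ takes its minimal value zero for $\gamma\ge2B$. Since $\mathcal L_K$ is nondecreasing, larger values of $\chi$ or $\gamma$ never help. Hence (26)–(28) prove the theorem for regular models.

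**Step 5: General priors and likelihoods.**

*Gaussian noise.* Let $Y$ be $Z$ plus Gaussian noise. On the weakly compact set of laws with $\mathbb EZ^2\le1$, the functional $I(Z;Y)$ is weakly continuous [24]. Take nested finite interval quantizers $[\cdot]_m$ that generate the Borel sets. The continuous functionals $I(Z;[Y]_m)$ increase to $I(Z;Y)$. By Dini's theorem,

$$\epsilon_m\triangleq\sup_{\mathbb EZ^2\le1}I(Z;Y\,|\,[Y]_m)\to0 .$$

The channel is memoryless and $\mathbb Ez_a^2=\mathbb Er_{\rm z}=1$. So quantizing changes $I_K$ by at most $\alpha_K\epsilon_m$. The mean over $u$ of the uniform change in $i_{\rm z}(\cdot;r_{\rm z}(u))$ is at most $\epsilon_m$. Hence $\inf\mathcal C_K$ also changes by at most $\alpha_K\epsilon_m$. This reduces the theorem to finite alphabets.

*Finite alphabets.* Convolve $f$ in $z$ with $\mathcal N(0,\epsilon)$, and mix the result with weight $\epsilon$ of the uniform distribution. This gives a regular likelihood. Its total variation distance from $f(\cdot|z)$ tends to zero near every continuity point of $f$, and locally uniformly if $f$ is continuous.

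By (24) and Lindeberg's theorem, $z_a$ is asymptotically $\mathcal N(0,r_{\rm z}(u_a))$ given the labels. These variances are tight, and bounded below when $f$ has discontinuities. So the two outputs can be coupled to disagree with a probability that vanishes as $K\to\infty$ and then $\epsilon\to0$. The same holds in the scalar channel, uniformly in $q$. By Fano's inequality, the changes in $I_K$ and in $\inf\mathcal C_K$ vanish in this limit.

*The prior.* Now let $f$ be regular. Approximate $P$ in quadratic Wasserstein distance by a finitely supported $\tilde P$ of mean zero and variance one. Quantize $\tilde y$ as above, at a cost that is uniform in the prior. Then each of the $N+K$ outputs under $P$ and $\tilde P$ can be coupled to disagree with arbitrarily small probability. Apply Fano's inequality to the output entropies, with and without conditioning on the coupled signals. This shows that $I_K$ changes arbitrarily little, uniformly in $K$.

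Let $\tilde i_{\rm x}$ correspond to $\tilde P$, and let $\epsilon>0$. For $\tilde P$ close enough to $P$,

$$|i_{\rm x}(\beta)-\tilde i_{\rm x}(\beta)|\le\epsilon(1+\beta)\quad\text{for all }\beta\ge0 .$$

This follows from weak continuity, monotonicity in $\beta$, and the bound $\frac12\ln(1+\beta)$ on both functions. Therefore $i_{\rm x}^*(\chi+2\epsilon)\le\tilde i_{\rm x}^*(\chi)+\epsilon$, and the same holds with the roles exchanged. For $\gamma\le2B$, raising $\chi$ by $2\epsilon$ raises $\mathcal L_K$ by at most $2B\alpha_K\epsilon$. So $\inf\mathcal C_K$ changes by $O(\epsilon)$, which completes the proof. ∎

### E. Proof of Theorem 2

**Step 1: Constant functions suffice.** First let $f$ be regular, so that we may restrict to $\gamma\le2B$ and $\chi\le1$. Let $\gamma^\uparrow$ be the nondecreasing rearrangement of $\gamma$ on $[0,1]$, and $\chi^\downarrow$ the nonincreasing rearrangement of $\chi$. We claim that, uniformly,

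$$\mathcal L_K(\gamma,\chi)\ge\int_0^1\ell_K\big(\gamma^\uparrow(t)\chi^\downarrow(t)\big)\,dt-o(1). \tag{29}$$

By uniform approximation, we may assume that both functions are positive and take finitely many values. Choose $0=t_0<\dots<t_m=1$ such that $(\gamma^\uparrow,\chi^\downarrow)=(U_k,V_k)$ on $(t_k,t_{k+1})$. Move $(U,V)$ along the polygon through these points. The pair $(\min(\gamma,U),\max(\chi,V))$ then moves from the constants $(U_0,V_0)$ to $(\gamma,\chi)$.

On the segment ending at $(U_k,V_k)$, each component that moves does so on a set of labels of probability $1-t_k$. The first component is at most $U$, and the second is at least $V$. So the first inner product in (10) is at least $Va_{UV}(u)$, and the second is at most $Ub_{UV}(w)$.

Assumption 2 holds uniformly for bounded $p$, because $|\partial_pa_p|\le Lr_{\rm z}$ and $|\partial_pb_p|\le Lr_{\rm x}$. Since $dU\ge0\ge dV$, we obtain

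$$d\mathcal L_K\ge(1-t_k)\,d\big[\ell_K(UV)\big]-o(1)\,(dU+|dV|).$$

Integration and summation by parts give (29).

We have $r_{\rm z}=a_0\to1$ in mean. By Lemma 1, we may therefore replace $i_{\rm z}(\cdot;r_{\rm z})$ by $i_{\rm z}(\cdot;1)$ in (9). The scalar terms of (9) are then invariant under rearrangement. By (29), $\mathcal C_K(\gamma,\chi)$ is at least an average of its values at constant functions, up to $o(1)$.

**Step 2: The limit.** Let $\varsigma_j$ be the singular values of $\Phi$, and put $\nu_K=K^{-1}\sum_jN\varsigma_j^2\,\delta_{N\varsigma_j^2}$. Then

$$\ell_K(p)=\frac12\int\frac{\ln(1+pt)}t\,\nu_K(dt).$$

The measure $\nu_K$ has mass $\alpha_K$ and support in $[0,L]$. So every subsequence has a further subsequence along which $\ell_K$ converges locally uniformly to a function $\ell$ of the same form. This $\ell$ is analytic, satisfies $0<\ell'\le\alpha/2$, and has $p\ell'(p)$ increasing.

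Along such a subsequence, Theorem 1 and Step 1 give (13) for regular $f$. The approximations in Step 5 of Appendix D extend it to all likelihoods of Section II.

Now take a Gaussian prior, Gaussian noise of variance $1/\tau$, and $\sigma=0$. Put $\psi(t)=\frac12(t-1-\ln t)$. Then $i_{\rm x}^*(\chi)=\psi(\chi)$ for $\chi\le1$, and $i_{\rm z}^*(\gamma;1)=\psi(\gamma/\tau)$ for $\tau/(1+\tau)\le\gamma\le\tau$. Since $0<\ell'\le\alpha/2$, both (13) and the following minimum are attained in these ranges. Hence

$$\lim\frac1{2K}\mathbb E\ln\det({\rm I}+\tau H^\dagger H)=\min_{\gamma,\chi>0}\big\{\ell(\gamma\chi)+\alpha\psi(\gamma/\tau)+\psi(\chi)\big\}. \tag{30}$$

The mean eigenvalue is $\alpha_K$, so the mean eigenvalue distributions are tight and the logarithms are uniformly integrable. As $\tau$ varies, the left side of (30) determines their limit. Thus convergence of $\ell_K$ implies convergence to some $F$, and the left side equals $\frac12\int\ln(1+\tau t)\,dF(t)$.

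The objective in (30) is strictly convex in $(\ln\gamma,\ln\chi)$. With $p=\gamma\chi$ and $\kappa=2p\ell'(p)$, its minimizer is characterized by

$$\chi=1-\kappa,\qquad\gamma/\tau=1-\kappa/\alpha. \tag{31}$$

Differentiating (30) in $\tau$ gives $\kappa=\int\tau t(1+\tau t)^{-1}dF(t)$, which is (12). For small $\tau$, equation (12) determines $\ell'$ on an interval, and analyticity then determines $\ell$. So all subsequential limits coincide. This proves (a).

**Step 3: Proof of (b).** Take the kernel $\sum_j\varsigma_ju_jw_j$, where $u$ and $w$ are standard Gaussian sequences. The resulting matrix is orthogonally invariant from both sides, and it has the same $\ell_K$.

We have $\sum_j\varsigma_j^4\le L/N$. Equivalence of moments of Gaussian polynomials therefore gives (15). The leverage scores, including $r_{\rm z}$ and $r_{\rm x}$, have variance at most $2\sum_j\varsigma_j^4$. Both assumptions hold, and Step 2 applies.

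**Step 4: Proof of (c).** At the minimizer put

$$p=\gamma\chi,\quad\kappa=2p\ell'(p),\quad\chi_{\rm x}=\chi,\quad v_{\rm x}=2\gamma\ell'(p),\quad v_{\rm z}^{-1}=2\chi\ell'(p)/\alpha .$$

By first-order optimality and convex duality, the supremum defining $i_{\rm x}^*(\chi)$ is attained at $\sigma+v_{\rm x}$. Likewise, the supremum defining $i_{\rm z}^*(\gamma;1)$ is attained at $1/v_{\rm z}$. Hence $\chi={\rm mmse}(\sigma+v_{\rm x})<1$, and so $0<1/v_{\rm z}<1$.

Define $\chi_{\rm z}$ by (6a). Lemma 1 gives $\gamma=v_{\rm z}(1-v_{\rm z}\chi_{\rm z})$. Consequently,

$$\lambda_{\rm x}\chi_{\rm x}=1-\kappa,\qquad\lambda_{\rm z}\chi_{\rm z}=\kappa/\alpha,\qquad\gamma/\lambda_{\rm z}=v_{\rm z}\chi_{\rm z}=1-\kappa/\alpha. \tag{32}$$

Here $\lambda_{\rm z}>0$, and $\lambda_{\rm x}>0$ because ${\rm mmse}(\beta)\le1/(1+\beta)$.

By (32), the point $(\gamma/\lambda_{\rm x},\lambda_{\rm x}\chi)$ satisfies (31) with $\tau=\lambda_{\rm z}/\lambda_{\rm x}$. Therefore

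$$\kappa=\int\frac{\lambda_{\rm z}t\,dF(t)}{\lambda_{\rm x}+\lambda_{\rm z}t},$$

which together with (32) gives (6b). The minimal values in (13) and (30) are

$$I(\sigma)=\ell(p)-\kappa+i_{\rm x}(\sigma+v_{\rm x})+\alpha\,i_{\rm z}(1/v_{\rm z};1),$$

$$\tfrac12\int\ln(1+\tau t)\,dF(t)=\ell(p)-\kappa-\tfrac12\ln(\lambda_{\rm x}\chi_{\rm x})-\tfrac\alpha2\ln(v_{\rm z}\chi_{\rm z}).$$

Subtracting the second from the first gives (14).

**Step 5: Proof of (d).** By (16), $I_K$ is concave in $\sigma$, and $2I_K'$ is the stated error. Derivatives of convergent concave functions converge wherever the limit is differentiable, which excludes at most countably many $\sigma>0$. Finally, a minimizer of (13) gives an affine function of $\sigma$ with slope $\chi/2$ that touches $I$ from above. Hence $2I'(\sigma)=\chi$. ∎
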